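# Sharp Worst-Case Limits of ADMM and Convolution–Pointwise Solvers for Quadratic Image Registration

Claude

*Autonomous unpublished manuscript*

## Abstract

In image registration, ADMM alternates a pointwise solve with an FFT solve, and Song et al. (2024) proposed methods for optimizing its penalty and relaxation parameters. We determine how much more these operations can achieve for the periodic two-dimensional Horn–Schunck model with a large condition parameter $\kappa$. We construct explicit image pairs, on sufficiently large grids, that require $(\frac12\sqrt\kappa-O(1))(\ln\frac1\varepsilon-O(1))$ rounds for relative error $\varepsilon$. The bound covers every method built from convolutions and pointwise solves, even if all its kernels and parameters are chosen with knowledge of the solution. ADMM with a closed-form relaxation schedule attains the corresponding rate to leading order. In the worst case over problems with a given $\kappa$, the best constant parameters are slower by a factor that tends to $\sqrt2$ as $\kappa\to\infty$.

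## 1 Introduction

The Alternating Direction Method of Multipliers (ADMM) suits imaging problems whose two terms are simple in different bases. Diffeomorphic registration is a typical case. Each warping step solves a linear quadratic problem (LQP) whose data term decouples over pixels and whose regularizer decouples over frequencies (Thorley et al. 2021).

The speed of ADMM depends on a penalty $\theta$ and a relaxation parameter $\alpha$. Song et al. (2024) select them by minimizing the spectral radius of the iteration matrix. They find closed forms for deblurring and MRI reconstruction, and their deblurring iteration converges in one step. For registration they use a numerical search, and the tuned method remains iterative.

This contrast suggests that a richer design might do much better on registration. One could vary the parameters, add momentum or Krylov acceleration, or replace the FFT solve by filters fitted to the images. Standard lower bounds do not exclude large gains. They construct their matrices freely, whereas here one Hessian is the Laplacian and the other must come from an image. Spatial locality gives no bound either, since one convolution couples all pixels.

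This paper settles the question to leading order in the worst case. We work on periodic two-dimensional grids, with real intensities and the derivative stencil of Horn and Schunck (1981). With $\kappa$ the condition parameter defined in (2), assumed large, the contributions are as follows.

- We construct images on which every convolution–pointwise method (Section 3.2) needs $(\frac12\sqrt\kappa-O(1))(\ln\frac1\varepsilon-O(1))$ rounds, provided the grid is large enough. In particular, some $N\times N$ images require $\Omega(\sqrt N)$ rounds for a fixed small error. This is the main result (Theorem 3).
- We show that ADMM with one fixed penalty and a Chebyshev relaxation schedule has convergence factor at most $1-2/\sqrt\kappa+O(1/\kappa)$ on every image. The constant $\frac12$ above is therefore sharp (Theorem 2).
- We give constant parameters, in closed form, with factor at most $1-\sqrt{2/\kappa}+O(1/\kappa)$ on every image. The proof allows complex eigenvalues (Theorem 1).
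- We construct strongly regularized problems on which no constant parameters do better to leading order. The worst-case room for improvement over optimal constant parameters is thus a factor $\sqrt2+o(1)$ (Theorem 4).

## 2 Related Works

Ghadimi et al. (2015) optimized ADMM parameters for several quadratic families. Nishihara et al. (2015) and Giselsson and Boyd (2017) gave linear rates and tightness examples when one term is smooth and strongly convex. Briceño-Arias and Roldán (2026) improved Peaceman–Rachford rates by using the smoothness and strong convexity constants of both terms. In registration neither term is strongly convex, although their sum is. The iteration matrix can then have complex eigenvalues, as in the examples of Lorenz and Tran-Dinh (2019), while the relaxation formula of Song et al. (2024) presumes a real spectrum.

Lower bounds of order $\sqrt\kappa\ln(1/\varepsilon)$ go back to Nemirovski and Yudin (1983). We borrow the idea of a chain along which a method advances one link per step (Nesterov 2004). Arjevani and Shamir (2015) and Woodworth and Srebro (2016) extended it to methods that solve subproblems exactly. Dereziński, Epperly and Meyer (2026) and Shamir (2026) treat randomized matrix–vector algorithms. Closest to our setting, Zhang and White (2018) constructed a quadratic program on which GMRES-accelerated ADMM needs order $\sqrt\kappa$ iterations, with their definition of the condition number, although they typically observed order $\kappa^{1/4}$. Their analysis also uses Chebyshev polynomials, a classical acceleration device (Golub and Varga 1961).

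Two gaps remain. First, these hard instances are not registration problems. Second, the bounds concern fixed oracles and do not cover arbitrary filters fitted to the solution. We close both gaps by building a chain in frequency space from an actual image gradient.

## 3 Methodology

We first state the problem and the fixed-point form of ADMM. We then define the class of competing methods and prove two upper bounds. The matching examples follow in Section 4.

### 3.1 Notations and Fixed-Point Iterations

Pixels are points $(x,y)\in\mathbb Z_N^2$, and $\|v\|^2=N^{-2}\sum|v(x,y)|^2$. Let $\partial_x,\partial_y$ be the forward differences, and let $\mathsf a_x,\mathsf a_y$ be the forward averages of two adjacent pixels. For real frames $F_0,F_1$ with mean $\bar F=(F_0+F_1)/2$, the Horn–Schunck derivatives are
$$I_x=\partial_x\mathsf a_y\bar F,\qquad I_y=\mathsf a_x\partial_y\bar F,\qquad I_t=\mathsf a_x\mathsf a_y(F_1-F_0).$$
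With $g=(I_x,I_y)$ and $\mu>0$, the velocity field $u^*$ solves
$$\min_u\ \frac\mu2\|g\cdot u+I_t\|^2+\frac12\|\nabla u\|^2. \tag{1}$$

The data Hessian $D$ acts at each pixel as $\mu gg^T$. The regularization Hessian $R$ is the five-point Laplacian on each component, so $0\preceq R\preceq8$. Scalars in such expressions stand for multiples of the identity. The normal equation is $Hu^*=f$, where $H=D+R$ and $f=-\mu I_tg$.

For $m,M>0$, let $\mathcal P(m,M)$ contain all problems (1), on all grids, with $D\preceq M$ and $H\succeq m$. Put
$$\Lambda=\frac{8M}{M+8},\qquad \kappa=\frac{\Lambda}{m}. \tag{2}$$
Throughout, $\kappa\ge\kappa_0$ for a sufficiently large absolute constant $\kappa_0$. The letter $C$ denotes an absolute constant that may change between occurrences. Constants in $O(\cdot)$ are also absolute.

Starting from $u^0=0$ and $b^0=f/\theta$, over-relaxed ADMM computes
$$\begin{aligned}
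w^{k+1}&=\theta(\theta+R)^{-1}(u^k+b^k),\\
\hat w&=\alpha_kw^{k+1}+(1-\alpha_k)u^k,\\
u^{k+1}&=(\theta+D)^{-1}(\theta\hat w-\theta b^k+f),\\
b^{k+1}&=b^k+u^{k+1}-\hat w .
\end{aligned}$$
The identity $\theta b^k=f-Du^k$ holds for all $k$. Eliminating $b^k$ gives
$$u^{k+1}-u^*=(I+\alpha_kQ)(u^k-u^*),\qquad Q=-\theta(\theta+D)^{-1}(\theta+R)^{-1}H,$$
with the same $Q$ as in Song et al. (2024). For $X\succeq0$, the matrix $K_X=(\theta-X)(\theta+X)^{-1}$ is a symmetric contraction, and
$$I+2Q=(\theta+D)^{-1}K_RK_D(\theta+D). \tag{3}$$
This similarity has condition number at most $1+M/\theta$. We write $\rho$ for the spectral radius.

### 3.2 Convolution–Pointwise Methods

Call the following operations on scalar fields *free*:

- linear combinations;
- periodic convolution with any kernel;
- multiplication by any function of $|g|$ and of the parities of $x$ and $y$.

Let $\mathcal V_0$ be the space generated by free operations from $I_t$ and the constants. Let $\mathcal V_{n+1}$ be generated in the same way from $\mathcal V_n$, $I_x\mathcal V_n$ and $I_y\mathcal V_n$. A **$k$-round output** is a velocity field with both components in $\mathcal V_{2k+1}$. A *convolution–pointwise method* returns such a field after $k$ rounds. Its coefficients and kernels may depend on anything, including $u^*$.

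The components of $f$ lie in $\mathcal V_1$. Applying any function of $D$ costs at most one round, because
$$h(D)u=h(0)u+\frac{h(\mu|g|^2)-h(0)}{|g|^2}\,(g\cdot u)\,g,$$
with the last term omitted where $g=0$. The class therefore contains ADMM with arbitrary adaptive parameters, momentum, or Anderson acceleration. It also contains conjugate gradients with any convolutional preconditioner, and the Horn–Schunck iteration.

We call $r<1$ a **uniform factor** of a method on $\mathcal P(m,M)$ if there is a constant $\Gamma$ such that
$$\|u^k-u^*\|\le\Gamma r^k\|u^*\|$$
for all $k$ and all problems in the class. In particular, $\Gamma$ does not depend on the grid size.

### 3.3 Over-Relaxed ADMM

The two upper bounds use only $0\preceq D\preceq M$, $0\preceq R\preceq8$ and $H\succeq m$. They hold for any derivative stencil.

**Theorem 1.** *Put $\sigma=(2\kappa)^{-1/2}$ and choose the constant parameters*
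$$\theta=\sqrt{2m\Lambda},\qquad\alpha=\frac2{1+\sigma}.$$
*For every problem in $\mathcal P(m,M)$,*
$$\rho(I+\alpha Q)\le r_0:=1-\frac{2\sigma}{(1+\sigma)(1+2\sigma)}=1-\sqrt{2/\kappa}+O(1/\kappa).$$
*Moreover, every $r\in(r_0,1)$ is a uniform factor.*

*Proof.* See Appendix 1. ∎

A much larger penalty makes the spectrum real. This allows a Chebyshev schedule, which gives a better rate.

**Theorem 2.** *Put*
$$\theta=\min(M,8),\qquad \ell_-=\frac{4\theta m}{(2\theta+m)^2},\qquad \ell_+=\frac\Lambda\theta .$$
*Given $k\ge1$, choose*
$$\frac1{\alpha_j}=\frac{\ell_++\ell_-}2+\frac{\ell_+-\ell_-}2\cos\frac{(2j+1)\pi}{2k},\qquad 0\le j<k.$$
*In exact arithmetic, every problem in $\mathcal P(m,M)$ satisfies*
$$\|u^k-u^*\|\le10k^2(1+M/\theta)\,r_1^k\,\|u^*\|,$$
*where*
$$r_1=\frac{\sqrt{\ell_+}-\sqrt{\ell_-}}{\sqrt{\ell_+}+\sqrt{\ell_-}}=1-\frac2{\sqrt\kappa}+O(1/\kappa).$$

*Proof.* Name the two Hessians $X,Y$ so that $X\preceq\theta$ and $Y\preceq\max(M,8)$. Then $0\preceq K_X\preceq I$. Put $S=K_X^{1/2}K_YK_X^{1/2}$ and $z_-=1-2\ell_+\le0$. Since $K_Y\succeq z_-$, we have $S\succeq z_-$.

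From $\theta+Y\succeq\theta+m-X\succ0$ we get $K_Y\preceq2\theta(\theta+m-X)^{-1}-I$. Hence
$$S\preceq\max_{0\le t\le\theta}\frac{(\theta-m/2)^2-(t-m/2)^2}{(\theta+m/2)^2-(t-m/2)^2}
=\Big(\frac{2\theta-m}{2\theta+m}\Big)^2=1-2\ell_-=:z_+ .$$
Because $m/\theta\le1/\kappa$, we have $z_+\ge\frac12$ and $\ell_+/\ell_-=\kappa(1+m/(2\theta))^2=\kappa+O(1)$.

The polynomial $p(z)=\prod_j(1-\alpha_j(1-z)/2)$ is the Chebyshev polynomial of $[z_-,z_+]$ normalized by $p(1)=1$. Thus $|p|\le2r_1^k$ on this interval, which contains $0$. By Markov's inequality, $\tilde p(z)=(p(z)-p(0))/z$ satisfies $|\tilde p|\le8k^2r_1^k$ there. Now
$$p(K_XK_Y)=p(0)I+K_X^{1/2}\,\tilde p(S)\,K_X^{1/2}K_Y .$$
So this matrix and its transpose $p(K_YK_X)$ have norm at most $10k^2r_1^k$. Equation (3) completes the proof. ∎

For $k=1$, the schedule is the relaxation formula of Song et al. (2024), applied to the enclosing interval $[-\ell_+,-\ell_-]$.

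## 4 Examples

We give two families of images. The first limits all convolution–pointwise methods, and the second limits constant parameters. We then compare registration with deblurring and MRI reconstruction.

### 4.1 Registration of Herringbone Images

For even $N\ge4$, put
$$\nu=\frac M{M+4},\qquad \phi_0=\arcsin\sqrt{\frac m{4\nu}},\qquad \phi=\phi_0+\frac\pi N,$$
and let $\tau=2\pi y/N$ and $\psi=\phi+(-1)^y\tau$. The instance is
$$\mu=M,\qquad I_x=(-1)^x\cos\psi,\qquad I_y=\sin\psi,\qquad I_t=-\cos\tau. \tag{4}$$

These derivatives come from actual frames. As functions of $y$, the fields $\cos\psi$, $\sin\psi$ and $\cos\tau$ contain only the frequencies $\pm1$ and $N/2\pm1$. Both $\partial_y$ and $\mathsf a_y$ are invertible on these frequencies. Since $\mathsf a_x(-1)^x=0$ and $\partial_x(-1)^x=-2(-1)^x$, we may take
$$\bar F=-\tfrac12(-1)^x\mathsf a_y^{-1}\cos\psi+\partial_y^{-1}\sin\psi,\qquad F_1-F_0=-\mathsf a_y^{-1}\cos\tau .$$
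An affine change of intensities, compensated in $\mu$, puts both frames in $[0,1]$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $m,M>0$ satisfy $\kappa\ge\kappa_0$, let $0<\varepsilon<1$, and let $N$ be even with $N\ge3\sqrt{\kappa/(m\varepsilon)}$. Then (4) belongs to $\mathcal P(m,M)$, and every $k$-round output $u$ with $\|u-u^*\|\le\varepsilon\|u^*\|$ satisfies*
$$k\ge\Big(\frac{\sqrt\kappa}2-C\Big)\ln\frac1{C\varepsilon}.$$

*Proof.* See Appendix 2. ∎

Three features of the image drive the proof. The gradient has constant length and only four vertical frequencies, so a pointwise solve widens the frequency support by at most two. The offset $\phi$ makes every $2\times2$ window determine both velocity components, which gives $H\succeq m$. Finally, the solution has peaks of width about $N/\sqrt\kappa$, so its Fourier coefficients decay slowly.

Taking $M=8$, a small fixed $\varepsilon$, and $\kappa$ a small multiple of $N$ gives the bound $\Omega(\sqrt N)$ for large even $N$. Letting $\varepsilon\to0$ instead shows that every uniform factor of every convolution–pointwise method satisfies
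$$r\ge1-\frac2{\sqrt\kappa}-O(1/\kappa). \tag{5}$$
Theorem 2 matches (5) for every $M$. Comparing (5) with Theorem 1 gives
$$\frac{\ln(1/r)}{\ln(1/r_0)}\le\sqrt2+O(\kappa^{-1/2}).$$
Thus no method in the class improves the worst-case rate of constant-parameter ADMM by more than a factor $\sqrt2+o(1)$.

### 4.2 Registration of Striped Images

The factor $\sqrt2$ could conceivably disappear when the constants $\theta$ and $\alpha$ are optimized for each image. The next example shows that it persists.

Put $n=\lceil\kappa\rceil-1$, $N=2n$ and $\eta=(n-1)^{-1/2}$. Let $s_x=1$ for $0\le x<n$ and $s_x=-1$ for $n\le x<N$. Take
$$\mu=M,\qquad\bar F=\tfrac12s_x\big(1+\eta(-1)^y\big), \tag{6}$$
with any difference $F_1-F_0$.

**Theorem 4.** *Fix $\kappa\ge\kappa_0$. For all sufficiently small $M>0$, depending on $\kappa$, and for $m=\Lambda/\kappa$, the problem (6) belongs to $\mathcal P(m,M)$ and*
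$$\inf_{\theta>0,\ \alpha\in\mathbb R}\rho(I+\alpha Q)\ge1-\sqrt{2/\kappa}-C/\kappa .$$

*Proof.* See Appendix 3. ∎

On this problem, the exponential rate of the schedule in Theorem 2 is at least $\sqrt2-O(\kappa^{-1/2})$ times the rate given by the globally optimal spectral radius.

### 4.3 Comparison with Deblurring and MRI Reconstruction

In the periodic deblurring and Cartesian MRI problems of Song et al. (2024), both Hessians are convolutions. When their sum is invertible, its inverse is a single convolution, so no bound like Theorem 3 can hold. The MRI problem has the same Laplacian regularizer as (1). The obstruction in registration comes from the spatial variation of the data term.

## 5 Conclusion

For periodic two-dimensional Horn–Schunck problems, the best uniform factor of convolution–pointwise methods is $1-2/\sqrt\kappa+O(1/\kappa)$, and ADMM attains it with a relaxation schedule. The worst optimally tuned spectral radius among problems with a given $\kappa$ is $1-\sqrt{2/\kappa}+O(1/\kappa)$.

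These are worst-case statements, and natural images may be much easier. The lower bounds use the Horn–Schunck stencil and unquantized intensities, and Theorem 4 is proved only for small $M$. Theorem 3 does not cover operations outside Section 3.2, such as sparse factorization, multigrid with image-dependent coarse operators, or arbitrary pixel-dependent penalties. A larger worst-case gain requires some operation outside that class.

## Appendix 1: Proof of Theorem 1

The parameters satisfy $m/\theta=\sigma$ and $\theta/\Lambda=2\sigma$. To obtain uniformity, we let $D,R$ be any self-adjoint operators on a complex Hilbert space with $0\preceq D\preceq M$, $0\preceq R\preceq8$ and $D+R\succeq m$. We claim that every eigenvalue $z$ of $K_RK_D$ satisfies
$$z\in[-1,0]\quad\text{or}\quad|z|\le\frac1{1+2\sigma}. \tag{7}$$
Let $K_RK_Dh=zh$ with $h\ne0$, and put $h'=K_Dh$. Since both factors are contractions, $|z|\le1$.

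**Nonreal eigenvalues.** Both $\langle h,h'\rangle$ and $z\langle h,h'\rangle=\langle K_Rh',h'\rangle$ are real, so both vanish. If $c\preceq K\preceq1$ and $\langle Kv,v\rangle=0$, then $(1-K)(K-c)\succeq0$ gives $\|Kv\|^2\le-c\|v\|^2$. Therefore
$$0<\|h'\|^2\le\frac{M-\theta}{M+\theta}\|h\|^2,\qquad 0<|z|^2\|h\|^2\le\frac{8-\theta}{8+\theta}\|h'\|^2 .$$
Using $(1-t)/(1+t)\le e^{-2t}$ for $t\ge0$, we get $|z|\le e^{-\theta/\Lambda}\le1/(1+2\sigma)$.

**Real eigenvalues.** Suppose that $z>1/(1+2\sigma)$. Then $p=(1-z)/(1+z)$ satisfies $0\le p<\sigma/(1+\sigma)$. Put $v=\theta(\theta+D)^{-1}h\ne0$ and $a=Dv/\theta$, so that $h=v+a$ and $h'=v-a$. The equation $K_Rh'=zh$ becomes
$$R(v-pa)=\theta(pv-a).$$

Let $\gamma=8/(M+8)$, so that $\gamma^2M+8(1-\gamma)^2=\Lambda$. Consider
$$\xi=v-\gamma pa=(v-pa)+(1-\gamma)pa .$$
Expand $\langle D\xi,\xi\rangle$ using the first expression and $\langle R\xi,\xi\rangle$ using the second. Bound $\langle Da,a\rangle$ by $M\|a\|^2$ and $\langle Ra,a\rangle$ by $8\|a\|^2$. Since $\langle v,a\rangle$ is real,
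$$\begin{aligned}
\sigma\|\xi\|^2\le\frac{\langle H\xi,\xi\rangle}\theta
&\le p\|v\|^2-p\|a\|^2+(1-2\gamma)p^2\langle v,a\rangle+\frac{p^2}{2\sigma}\|a\|^2\\
&=p\Big[\|\xi\|^2+p\langle\xi,a\rangle-\Big(1-\frac p{2\sigma}-\gamma(1-\gamma)p^2\Big)\|a\|^2\Big].
\end{aligned}$$
The last parenthesis is at least $\frac14$, and $p\langle\xi,a\rangle\le p^2\|\xi\|^2+\frac14\|a\|^2$. Thus $\sigma\|\xi\|^2\le p(1+p^2)\|\xi\|^2$. As $p(1+p^2)<\sigma$, this forces $\xi=0$. The display then gives $pa=0$, so $v=0$, a contradiction. This proves (7).

**The rate.** By (3), $I+\alpha Q$ is similar to $(\sigma+K_RK_D)/(1+\sigma)$. On the set (7), $|\sigma+z|/(1+\sigma)\le r_0$. This proves the spectral radius bound.

For uniformity, take the Hilbert direct sum of all problems in $\mathcal P(m,M)$. We use the theorem of Berberian (1962): the bounded operators on a Hilbert space have a faithful, unital, order-preserving $*$-representation on another Hilbert space, in which every approximate eigenvalue becomes an eigenvalue. Thus (7) holds for all approximate eigenvalues of the direct sum. These include the boundary of its spectrum, so the direct sum of the iteration matrices has spectral radius at most $r_0$. Gelfand's formula now bounds its $k$th power by $\Gamma r^k$ for each $r>r_0$. ∎

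## Appendix 2: Proof of Theorem 3

Since $m\le8/\kappa$, we have $N\ge\kappa/\sqrt\varepsilon$. Also,
$$(1-\nu/2)\sin^2\phi_0=1/\kappa. \tag{8}$$
Hence $\phi$ is of order $\kappa^{-1/2}$, uniformly in $M$.

**Step 1: the instance lies in $\mathcal P(m,M)$.** Since $|g|=1$, we have $D\preceq M$. The line spanned by $g(x,y)$ has angle $(-1)^x\phi+(-1)^{x+y}\tau$. Across either diagonal of a $2\times2$ window, these angles differ by $\pm2\phi'$, where $\phi'=\phi\pm\pi/N\in[\phi_0,\pi/4]$. The mean of the two corresponding projections has eigenvalues $\sin^2\phi'$ and $\cos^2\phi'$. So the mean $\bar P$ of $gg^T$ over the window satisfies $\bar P\succeq m/(4\nu)$.

For the four pixels $i$ of a window, put $G_i=(4-m)I+Mg_ig_i^T\succ0$. Then
$$\sum_iG_i^{-1}=\frac4{4-m}\Big(I-\frac M{M+4-m}\bar P\Big)\preceq I .$$
Let $\bar u$ be the window mean of a real field $u$. Apply $u_i^TG_iu_i\ge2v^Tu_i-v^TG_i^{-1}v$ with $v=4\bar u$ and sum over $i$. This gives $\sum_iu_i^TG_iu_i\ge16|\bar u|^2$, that is,
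$$4\sum_i|u_i-\bar u|^2+M\sum_i(g_i\cdot u_i)^2\ge m\sum_i|u_i|^2 .$$
The Laplacian of a four-cycle has spectral gap $2$. So the first term is at most twice the sum of squared differences along the window's edges. Each edge lies in two windows and each pixel in four. Summing over windows proves $H\succeq m$.

**Step 2: reachable frequencies.** Let $\mathcal W_j$ be the span of the Fourier modes whose $y$-frequency is within distance $j$ of $(N/2)\mathbb Z$. Free operations preserve $\mathcal W_j$, because $|g|$ is constant. Multiplication by $I_x$ or $I_y$ maps $\mathcal W_j$ into $\mathcal W_{j+1}$, and $I_t\in\mathcal W_1$. Both components of a $k$-round output therefore lie in $\mathcal W_{2k+2}$.

**Step 3: an approximate solution.** We separate the slow variable $\tau$ from the parities, as is usual in homogenization. Write $\chi=(-1)^y$, $s=\sin\tau$, $c=\cos\tau$, $s_\phi=\sin\phi$ and $c_\phi=\cos\phi$. Then
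$$\cos\psi=c_\phi c-\chi s_\phi s,\qquad\sin\psi=s_\phi c+\chi c_\phi s .$$
Define
$$d=2s_\phi^2c^2+2c_\phi^2s^2-\nu s_\phi^2c_\phi^2,\qquad a=\frac{\nu s_\phi c_\phi^2\,sc}d,\qquad b=\frac{s_\phi(2-\nu c_\phi^2)\,c^2}d .$$
Step 4 shows that $d>0$. Put
$$v=\big((-1)^x\chi a,\ b\big),\qquad E=c-g\cdot v,\qquad\tilde u=v+\nu Eg .$$
Since $(4+M)\nu=M$ and $f=Mcg$,
$$(4+D)\tilde u=4v+f. \tag{9}$$

We have $g\cdot v=s_\phi(bc-as)+\chi c_\phi(ac+bs)$, where
$$bc-as=\frac{s_\phi c\,(2c^2-\nu c_\phi^2)}d,\qquad ac+bs=\frac{2s_\phi sc^2}d .$$
It follows that $E=2c_\phi sc\,(c_\phi s-\chi s_\phi c)/d$, and so
$$E\cos\psi=\frac{2c_\phi sc}d\,(sc-\chi s_\phi c_\phi),\qquad E\sin\psi=\chi\,\frac{2c_\phi sc}d\,(c_\phi^2s^2-s_\phi^2c^2).$$
Therefore
$$\tilde u=\big((-1)^x(a_0-\chi a),\ b+\chi b_1\big),$$
with $a_0=2\nu c_\phi s^2c^2/d$ and $b_1=2\nu c_\phi sc\,(c_\phi^2s^2-s_\phi^2c^2)/d$.

Let $\Delta h(\tau)=2h(\tau)-h(\tau+2\pi/N)-h(\tau-2\pi/N)$. On the fields $h$, $\chi h$, $(-1)^xh$ and $(-1)^x\chi h$, the Laplacian acts on the profile $h$ as $\Delta$, $4-\Delta$, $4+\Delta$ and $8-\Delta$, respectively. The terms of $R\tilde u$ without $\Delta$ sum to $4\tilde u-4v$. With (9), this gives
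$$H\tilde u-f=\big((-1)^x(\Delta a_0+\chi\Delta a),\ \Delta b-\chi\Delta b_1\big). \tag{10}$$

**Step 4: Fourier coefficients.** We can write $d=d_0c^2+d_1s^2$, with $d_0=s_\phi^2(2-\nu c_\phi^2)>0$ and $d_1=c_\phi^2(2-\nu s_\phi^2)\in[1,2]$. Put
$$\delta=\sqrt{d_0/d_1},\qquad q=\frac{1-\delta}{1+\delta}.$$
By (8) and $N\ge\kappa$,
$$\delta=\kappa^{-1/2}+O(1/\kappa),\qquad \frac1{\ln(1/q)}=\frac{\sqrt\kappa}2+O(1). \tag{11}$$

The Poisson kernel formula gives
$$\frac1d=\frac1{d_1\delta}\sum_{l\in\mathbb Z}q^{|l|}e^{2\mathrm il\tau}.$$
Multiplying by $c^2$ shows that all Fourier coefficients of $b$ are nonnegative, and that for $l\ne0$,
$$\hat b(2l)=\frac{s_\phi(2-\nu c_\phi^2)}{d_1\delta(1-\delta^2)}\,q^{|l|}\ge q^{|l|}/C. \tag{12}$$

The coefficients of $s_\phi/d$ at frequency $2l$ are $O(q^{|l|})$, since $s_\phi=O(\delta)$. The same holds for $sc/d$, since $|q^{|l-1|}-q^{|l+1|}|=O(\delta q^{|l|})$. Each $h\in\{a,a_0,b,b_1\}$ is one of these two functions times a trigonometric polynomial of degree at most two with bounded coefficients. As $q\le e^{-2\delta}$,
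$$|\hat h(j)|\le Ce^{-\delta|j|},\qquad
|\widehat{\Delta h}(j)|\le\frac{Cj^2}{N^2}e^{-\delta|j|}\le\frac C{N^2\delta^2}e^{-\delta|j|/2}.$$

Sampling on the grid adds coefficients whose indices agree modulo $N$. Since $N\delta\ge1$, the first and last bounds persist for $|j|\le N/2$ with a larger $C$. Parseval's identity, (10) and $H\succeq m$ now give
$$\|\tilde u\|\le C\delta^{-1/2},\qquad\|\tilde u-u^*\|\le\frac{C\delta^{-1/2}}{mN^2\delta^2}\le C\varepsilon\delta^{-1/2}. \tag{13}$$
In particular, $\|u^*\|\le C\delta^{-1/2}$.

**Step 5: the unreachable tail.** If $k>\sqrt\kappa\ln(1/\varepsilon)$, there is nothing to prove. Otherwise $k\le2\sqrt{\kappa/\varepsilon}$, so for large $\kappa_0$,
$$N>8k+8+4\lceil1/\delta\rceil .$$
The frequencies $(0,2l)$ with $k+2\le l\le k+1+\lceil1/\delta\rceil$ then lie outside $\mathcal W_{2k+2}$.

In the second component of $\tilde u$, the real field $b$ is even in $y$ and the real field $\chi b_1$ is odd. So the real part of its discrete Fourier coefficient at $(0,2l)$ is
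$$\sum_{j\in\mathbb Z}\hat b(2l+jN)\ge q^l/C,$$
by (12) and nonnegativity. In the stated range, $q^l\ge q^k/C$. By Step 2, every $k$-round output $u$ therefore satisfies
$$\|u-\tilde u\|\ge\delta^{-1/2}q^k/C .$$
If $\|u-u^*\|\le\varepsilon\|u^*\|$, then (13) gives $q^k\le C\varepsilon$. The theorem follows from (11), after enlarging $\kappa_0$ so that $\frac12\sqrt\kappa-C>0$. ∎

## Appendix 3: Proof of Theorem 4

Put $w=1/n$, so that $\eta^2(1-w)=w$. The gradient of (6) is $(\pm1,0)$ on the two lines where $s_x\ne s_{x+1}$, and $(0,\pm\eta)$ elsewhere. These lines contain a fraction $w$ of the pixels. If $P$ is multiplication by their indicator, then
$$D=M\operatorname{diag}\big(P,\ \eta^2(I-P)\big)\preceq M .$$
The kernel of $R$ consists of the constant fields. First-order perturbation of this eigenspace gives $\lambda_{\min}(H)/M\to w>1/\kappa$ as $M\to0$. Since $m\le M/\kappa$, the problem lies in $\mathcal P(m,M)$ for small $M$.

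Since $\sqrt2\eta+2w=\sqrt{2/\kappa}+O(1/\kappa)$, it suffices to prove
$$\liminf_{M\to0}\ \inf_{\theta,\alpha}\rho(I+\alpha Q)\ge1-\sqrt2\eta-2w. \tag{14}$$
Take a sequence $M\to0$, with parameters $\theta,\alpha$, along which $\rho(I+\alpha Q)\to r<1$. After passing to a subsequence, $\theta\to\theta_\infty$ and $\theta/M\to t$, both in $[0,\infty]$. The dimension is fixed, so eigenvalues are continuous under the limits below.

Suppose first that $\theta_\infty>0$. Then $(1+\theta)Q$ tends to $-(1+\theta_\infty)(\theta_\infty+R)^{-1}R$, read as $-R$ if $\theta_\infty=\infty$. A nonzero eigenvalue of this limit forces $\alpha/(1+\theta)$ to stay bounded. Its zero eigenvalue then gives $r\ge1$, a contradiction.

Hence $\theta\to0$. On each component, $K_R\to2\Pi-I$, where $\Pi$ projects onto the constants. Also,
$$K_D\to\operatorname{diag}\big(I-2\beta_1P,\ I-2\beta_2(I-P)\big),\qquad\beta_1=\frac1{1+t},\quad\beta_2=\frac{\eta^2}{\eta^2+t}.$$
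By (3), the eigenvalues of $Q$ are those of $(K_RK_D-I)/2$. A first component with mean zero that vanishes on the two lines gives the limiting eigenvalue $-1$. So, along a further subsequence, $\alpha$ tends to a number in $(0,2)$.

In each component, the indicators of the two lines and of their complement span an invariant plane of the limit. On this plane, the limit of $K_RK_D$ has trace $2\beta(1-2\omega)$ and determinant $2\beta-1$. Here $(\beta,\omega)=(\beta_1,w)$ for the first component and $(\beta_2,1-w)$ for the second. The corresponding limiting eigenvalues of $Q$ are the roots of
$$\lambda^2+(1-\beta+2\beta\omega)\lambda+\beta\omega. \tag{15}$$

If $t\le\sqrt2\eta$, use the first component. The sum of the roots shows that one has real part at least $-(t/2+w)$. Thus $r\ge1-t-2w\ge1-\sqrt2\eta-2w$.

If $t>\sqrt2\eta$, use the second component, where $\beta_2\le\eta/\sqrt2\le\frac12$. The polynomial (15) is nonnegative at $0$ and equals $-\beta_2w(1-2\beta_2)\le0$ at $-\beta_2$. It therefore has a root in $[-\beta_2,0]$, and $r\ge1-2\beta_2\ge1-\sqrt2\eta$.

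Both cases give (14). ∎
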